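\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\OO}{\mathcal O}

\title{A strengthening of the Piva--Sala bound for cyclic codes,\\ optimal for unit gaps and for long patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piva and Sala bounded the distance of a simple-root cyclic code of length $n$ whose defining set contains $s$ runs of $m$ zeros followed by a run of $\ell\ge m$ zeros, with gaps of width $r$ between the runs. Under the same hypothesis we prove a bound which is never smaller. If $\gcd(n,m+r)\le m$, it grows with $s$ like $s(m+r)/(r+1)$ instead of $s$. On an infinite family of codes it is asymptotically at least twice the best value of the Roos bound. If $r=1$, or $\ell=m$, or $s\ge r(\lceil \ell/(m+r)\rceil+r-1)$, it is attained over a suitable finite field, and so it is the best bound depending only on $\ell,m,r,s$ and $\gcd(n,m+r)$. In all other cases it is within $m+r$ of the best such bound.
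\end{abstract}

\section*{Introduction}

The BCH bound, the Hartmann--Tzeng (HT) bound \cite{HT,R82}, the Roos bound \cite{R83} and the Betti--Sala (BS) bound \cite{BS} all turn a pattern of zeros of a cyclic code into an estimate of its distance. Piva and Sala \cite{PS} unified the HT and BS patterns. Their ``bound C'' applies to $s$ runs of $m$ zeros followed by one run of $\ell\ge m$ zeros, separated by gaps of width $r$. We ask how large a distance this pattern really forces.

We answer with ``bound D'', which has the hypothesis of bound C and is never smaller. It is assembled from two results, numbered so as to follow bounds I and II of \cite{PS}. Let $n$ be the length, $\mu=m+r$ and $g=\gcd(n,\mu)$. Bound III gains a factor tending to $\mu/(r+1)$ over bound C when $g\le m$ and $s\to\infty$. Bound IV carries the BS bound over to gaps of any width, for $s>\lfloor\ell/\mu\rfloor$ and under a condition on $\ell$ modulo $\mu$.

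We then construct codes attaining bound D, for every $g$, whenever $r=1$, or $\ell=m$, or $s\ge r(\lceil\ell/\mu\rceil+r-1)$. These cases include all HT patterns, all BS patterns and all patterns of bound II. The constructions are free to choose the field, so they do not exclude better bounds over a fixed field. For the other parameters we determine the optimum up to an additive error of at most $\mu$.

For $g=1$ the strongest competitor is not bound C. Estimates of order $s\mu/(r+1)$ follow from the locator codes of Zeh and Bezzateev \cite{ZB}, developed in \cite{ZWGB,LO}, and also from the Roos bound applied with step $\mu$. These arguments need $g=1$. Bound D does not, and even for $g=1$ it can exceed every application of the Roos bound by a factor approaching $2$. Remarks \ref{rem:III} and \ref{rem:IV} say which cases were already within reach. Further patterns of BS type were treated by Qiu, Fang and Fu \cite{QFF} with the singleton procedure.

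Our main tool is geometric: the locators of a light word lie on a curve of small bidegree in $\PP^1\times\PP^1$. This is a Cayley--Bacharach statement of the kind given in characteristic zero by Reider's method \cite{Re}. We prove it in every characteristic, starting from the rank inequality of van Lint and Wilson \cite{vLW}. Cayley--Bacharach arguments were applied to evaluation codes in \cite{GLS,Co}, and Boston \cite{Bo} used algebraic geometry in a different way for small defining sets.

The paper is arranged as follows.
\begin{itemize}
\item Section \ref{sec:pre} fixes the notation and recalls bound C and the Roos bound.
\item Section \ref{sec:new} states and proves bounds III and IV, and combines them into bound D.
\item Section \ref{sec:res} gives the cost of bound D, compares it with the Roos bound, and proves the optimality results.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

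\subsection{Background}

We write $[a,b]$ for an interval of integers, $(t)_\mu$ for the remainder of $t$ modulo $\mu$, and $(n,\mu)$ for a greatest common divisor. Throughout, $C$ is a non-zero cyclic code over $\FF_q$ of length $n$ and distance $d$, with $(n,q)=1$. Let $\KK$ be an algebraic closure of $\FF_q$ and let $\alpha\in\KK$ have order $n$. The defining set $S_C$ consists of the $i\in\ZZ/n\ZZ$ such that $c(\alpha^i)=0$ for all $c\in C$.

Fix integers $\ell\ge m\ge1$ and $r,s\ge1$, and put
\[
\mu=m+r,\qquad g=(n,\mu),\qquad \ell=\lambda\mu+u\quad(0\le u<\mu),\qquad L=s\mu+\ell,
\]
\[
\Pi=\{t\ge0 : (t)_\mu<m\},\qquad T=\bigl(\Pi\cap[0,s\mu-1]\bigr)\cup[s\mu,L-1].
\]
The intervals $j\mu+[0,m-1]$, $j\ge 0$, are the \emph{blocks}. The intervals $j\mu+[-r,-1]$, $1\le j\le s$, are the \emph{gaps}.

\begin{definition}
The code $C$ \emph{has the pattern} $(\ell,m,r,s)$ if, for some $i_0$, one of the sets $i_0+T$, $i_0-T$ is contained in $S_C$ modulo $n$.
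\end{definition}

In the notation of \cite{PS} this is the pattern $(0^m\Delta^r)^s0^\ell$ or its reflection. We need three more parameters:
\[
\Lambda=\left\lceil\frac{\ell}{\mu}\right\rceil,\qquad
\sigma=s+\left\lfloor\frac{\ell+r}{\mu}\right\rfloor,\qquad
\kappa=\left\lceil\frac{s+\Lambda}{r+1}\right\rceil .
\]
Thus $\sigma$ is the number of blocks contained in $T$. We have $s+\Lambda=\sigma+1$ if $0<u<m$, and $s+\Lambda=\sigma$ otherwise. We call the pattern \emph{critical} if $0<u<m$ and $r+1$ divides $\sigma$. Then $\kappa=\sigma/(r+1)+1$, while $\kappa=\lceil\sigma/(r+1)\rceil$ for all other patterns. Treating $u=0$ and $u>0$ separately, one also sees that
\begin{equation}\label{eq:kL}
s\ge r\lambda\ \Longrightarrow\ \kappa\ge\Lambda .
\end{equation}

\subsection{The DFT of a word}\label{sec:dft}

Let $C$ have the pattern and let $c\in C$ have weight $w>0$. We read the discrete Fourier transform of $c$ from $i_0$, in the direction of the pattern:
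\begin{equation}\label{eq:A}
A_t=c(\alpha^{i_0\pm t})=\sum_{\xi\in X}c_\xi\,\xi^t\qquad(t\in\ZZ).
\end{equation}
Here $X$ is a set of $w$ distinct $n$-th roots of unity, the \emph{locators}, and every $c_\xi\in\KK$ is non-zero. The sequence $A$ has period $n$ and vanishes on $T$. By the Vandermonde determinant it never has $w$ consecutive zeros. This is the BCH bound, and it gives $w\ge\ell+1$.

\begin{definition}
The word $c$ is \emph{degenerate} if $A$ vanishes on all of $\Pi$. Otherwise its \emph{pivot} is the least $N\in\Pi$ with $A_N\ne0$.
\end{definition}

The pivot satisfies $N\ge L$ and $N\ge\sigma\mu$.

Let $V(b,a)$ be the space of polynomials in $\KK[x,y]$ of degree at most $b$ in $x$ and at most $a$ in $y$. We attach to $c$ a set of points and a linear form on $\KK[x,y]$:
\[
Z=\{(\xi,\xi^\mu):\xi\in X\},\qquad \varphi(f)=\sum_{\xi\in X}c_\xi f(\xi,\xi^\mu).
\]
Since $\varphi(x^iy^j)=A_{i+j\mu}$, we have
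\begin{equation}\label{eq:van}
\varphi\bigl(V(m-1,\sigma-1)\bigr)=0 .
\end{equation}

\subsection{Known bounds}

Bounds I and II of \cite{PS} take the following form in our parameters.

\begin{theorem}[bound C, \cite{PS}]\label{th:C}
Let $C$ have the pattern $(\ell,m,r,s)$. Then $d\ge\lambda m+\min\{u,m\}+s+1$ if $g\le m$, and $d\ge\ell+1$ otherwise. If moreover $r=1$, $u=0$ and $s>\lambda$, then $d\ge(\lambda+1)m+s$ if $\mu\nmid n$, and $d\ge(\lambda+1)\mu$ if $\mu\mid n$.
\end{theorem}

The next result is used only for comparison.

\begin{theorem}[Roos bound, \cite{R83}]\label{th:Roos}
Let $I$ and $\bar J$ be arithmetic progressions in $\ZZ/n\ZZ$ with steps coprime to $n$. Let $J\ne\emptyset$ be obtained from $\bar J$ by omitting fewer than $|I|$ terms. If $I+J\subseteq S_C$, then $d\ge|I|+|J|$.
\end{theorem}

\section{The new bound}\label{sec:new}

\subsection{Statement of bound III and bound IV}

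Define
\[
\delta=\begin{cases}
\sigma\mu/2+u+1&\text{if $r=1$ and the pattern is critical,}\\
\sigma+1+(m-1)\kappa&\text{otherwise,}
\end{cases}
\]
and, for $g>m$,
\[
\delta_g=\ell+1+\max\{m-(\ell)_g,\,0\}.
\]

\begin{proposition}[bound III]\label{pr:III}
Let $C$ have the pattern $(\ell,m,r,s)$.
\begin{itemize}
\item If $g\le m$, then $d\ge\delta$.
\item If $g>m$, then $d\ge\min\{\delta,\delta_g\}$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:III}
If $g=1$, one may apply Theorem \ref{th:Roos} with $I=\{0,\mu,2\mu,\dots\}$ and with $J$ an initial segment of $\Pi$. This gives the value
\[
\delta_R=\sigma+1+(m-1)\left\lceil\frac{\sigma}{r+1}\right\rceil+
\begin{cases}u&\text{if the pattern is critical,}\\0&\text{otherwise.}\end{cases}
\]
We have $\delta=\delta_R+m-1-u$ for critical patterns with $r\ge2$, and $\delta=\delta_R$ for the others. So bound III adds two things to the Roos bound: this gain, and the removal of the condition $g=1$.
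\end{remark}

\begin{proposition}[bound IV]\label{pr:IV}
Let $C$ have the pattern $(\ell,m,r,s)$ with $s>\lambda$, and put
\[
\beta=\left\lfloor\frac{\lambda(r-1)}{s-\lambda}\right\rfloor .
\]
If $u\ge\beta$, then, whatever the value of $g$,
\[
d\ge\lambda\mu+m+1-\beta .
\]
\end{proposition}

\begin{remark}\label{rem:IV}
For $r=1$ we have $\beta=0$, and bound IV is the BS bound $d\ge(\lambda+1)\mu$. For $s=\lambda+1$ it reads $d\ge(\lambda+1)(m+1)$. That case is essentially the symmetric Roos bound of Duursma and Pellikaan \cite{DP} combined with the BCH bound. The new range is $r\ge2$, $s\ge\lambda+2$, where the additional blocks both relax the hypothesis and improve the conclusion.
\end{remark}

\subsection{Proofs of bound III and bound IV}

We fix a word $c$ of weight $w>0$ and keep the notation of Section \ref{sec:dft}. For an integer $k\ge0$ let
\[
\psi(k)=k+\mu\,\bigl|[0,k-1]\setminus\Pi\bigr| ,
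\]
an increasing function of $k$. The first lemma is the application of the Roos bound described in Remark \ref{rem:III}, with a proof that does not use coprimality.

\begin{lemma}\label{le:count}
If $c$ is not degenerate, then $N<\psi(w)$.
\end{lemma}

\begin{proof}
Call $t\in\Pi$ \emph{new} if the vector $(\xi^t)_{\xi\in X}$ is not in the span of the vectors $(\xi^{t'})_{\xi\in X}$ with $t'\in\Pi$, $t'<t$. There are at most $w$ new exponents. If $t$ is not new, neither is $t+\mu$, as we see by multiplying a linear relation by $(\xi^\mu)_\xi$.

Let $k=|[0,w-1]\setminus\Pi|$. The $w-k$ elements of $\Pi\cap[0,w-1]$ are new by the Vandermonde determinant. The pivot is new, because $A_N\neq0$ while $A$ vanishes at the smaller elements of $\Pi$. If $N\ge w+k\mu$, then $N,N-\mu,\dots,N-k\mu$ are $k+1$ further new exponents, which is one too many.
\end{proof}

For the second lemma put
\[
\Theta(b,a)=a(m+1)+b(\sigma+1)-2ab .
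\]
The identity
\begin{equation}\label{eq:theta}
2\Theta(b,a)=(m+1)(\sigma+1)-(m+1-2b)(\sigma+1-2a)
\end{equation}
shows that, in the region $2b\le m+1$, $2a\le\sigma+1$, the function $\Theta$ is non-decreasing in each variable and is at most $(m+1)(\sigma+1)/2$.

\begin{lemma}\label{le:curve}
Suppose that $c$ is not degenerate and that $2w<(m+1)(\sigma+1)$. Let $v=(N)_\mu$. Then there are integers $a,b$ with
\[
0\le a\le\sigma/2,\qquad \min\{v,m-1-v\}<b\le m/2,\qquad \Theta(b,a)\le w\le a\mu+b .
\]
In particular
\begin{equation}\label{eq:ab}
b(\sigma-2a)\le a(r-1).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
b_1=\lfloor m/2\rfloor,\quad b_2=m-1-b_1,\quad a_1=\lfloor\sigma/2\rfloor,\quad a_2=\sigma-1-a_1 ,
\]
so that $b_1-b_2$ and $a_1-a_2$ lie in $\{0,1\}$. For $k=1,2$ let $V_k=V(b_k,a_k)$, and let $W_k\subseteq V_k$ be the subspace vanishing on $Z$. Then $W_2\subseteq W_1$.

\emph{Step 1: the lower bound on $w$.} By \eqref{eq:van}, the images of $V_1$ and $V_2$ in $\KK^Z$ are orthogonal for the non-degenerate diagonal form with coefficients $c_\xi$. Hence, as in \cite{vLW},
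\begin{equation}\label{eq:AB}
\dim V_1/W_1+\dim V_2/W_2\le w .
\end{equation}
On the other hand
\[
2(\dim V_1+\dim V_2)=(m+1)(\sigma+1)+(b_1-b_2)(a_1-a_2)>2w ,
\]
so $W_1\ne0$. Let $f$ be the greatest common divisor of the elements of $W_1$, and let $b\le b_1$ and $a\le a_1$ be its degrees in $x$ and $y$. Every element of $W_k$ is a multiple of $f$, so
\[
\dim W_k\le(b_k-b+1)(a_k-a+1).
\]
This also holds when $b=b_k+1$ or $a=a_k+1$, since then $W_k=0$. Thus $\dim V_k/W_k\ge a(b_k+1)+b(a_k+1)-ab$, and \eqref{eq:AB} gives $w\ge\Theta(b,a)$.

\emph{Step 2: $f$ vanishes on $Z$.} Suppose that $Z'=\{P\in Z:f(P)\ne0\}$ is not empty. The polynomials of the space $W=W_1/f$ vanish on $Z'$ and have no common factor. Let $b'\le b_1-b$ and $a'\le a_1-a$ be the largest degrees in $x$ and in $y$ that occur in $W$. Polynomials in a single variable with a common zero have a common factor, so $a',b'\ge1$.

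As $\KK$ is infinite, we can choose $f_1\in W$ attaining both degrees, and then $f_2\in W$ divisible by no irreducible factor of $f_1$. Regard them as sections of $\OO(b',a')$ on $\PP^1\times\PP^1$. The curve $f_1=0$ contains neither line at infinity, so the common zeros of $f_1,f_2$ form a finite scheme $Y\supseteq Z'$. Twisting the Koszul resolution of $Y$ gives the exact sequence
\[
0\to\OO(-1,-1)\to\OO(b'-1,a'-1)^{\oplus2}\to\mathcal I_Y(2b'-1,2a'-1)\to0 .
\]
By the K\"unneth formula, $H^1(\OO(b'-1,a'-1))=0$ and $H^2(\OO(-1,-1))=0$. Therefore $H^1(\mathcal I_Y(2b'-1,2a'-1))=0$, and evaluation maps $V(2b'-1,2a'-1)$ onto $\KK^{Z'}$.

Choose $f_3\in V(2b'-1,2a'-1)$ which is non-zero at exactly one point of $Z'$. Then $\varphi(ff_3)\ne0$. But $b+2b'-1\le2b_1-1\le m-1$, and likewise $a+2a'-1\le\sigma-1$. This contradicts \eqref{eq:van}.

\emph{Step 3: the upper bound on $w$.} Since $b<\mu$, distinct monomials $x^iy^j$ of $f$ have distinct values of $i+j\mu$. So $f(x,x^\mu)$ is a non-zero polynomial of degree at most $a\mu+b$. It vanishes on $X$ by Step 2, whence $w\le a\mu+b$. The inequality $\Theta(b,a)\le a\mu+b$ rearranges to \eqref{eq:ab}.

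\emph{Step 4: the lower bound on $b$.} Suppose that $b\le\min\{v,m-1-v\}$. Write $N=\tau\mu+v$, where $\tau\ge\sigma\ge a$. Let $x^iy^j$ be the monomial of $f$ with the largest value of $i+j\mu$, and consider the polynomial $F=x^{v-i}y^{\tau-j}f$. Each of its monomials $x^{i'}y^{j'}$ has $i'\le v+b\le m-1$, so $i'+j'\mu\in\Pi$. One of these values is $N$ and the others are smaller. Hence $\varphi(F)$ is a non-zero multiple of $A_N$. This is impossible, as $F$ vanishes on $Z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:III}]
Suppose first that $c$ is degenerate. Since $A$ has period $n$, it vanishes at every integer congruent modulo $g$ to an element of $[0,m-1]$. As $A\ne0$, this forces $g>m$. Since $g\mid s\mu$, the run of $\ell$ zeros starting at $s\mu$ then extends to a run of $\delta_g-1$ zeros, and $w\ge\delta_g$.

It remains to prove that $w\ge\delta$ when $c$ is not degenerate.

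Let the pattern be non-critical. Then $\sigma=(\kappa-1)(r+1)+1+e$ with $0\le e\le r$, and $\delta-1=(\kappa-1)\mu+m+e$. Exactly $(\kappa-1)r+e$ elements of $[0,\delta-2]$ lie outside $\Pi$, so
\[
\psi(\delta-1)=(\sigma-1)\mu+m+e\le\sigma\mu\le N .
\]
Lemma \ref{le:count} gives $w\ge\delta$.

Let the pattern be critical, with $\sigma=h(r+1)$ and $h\ge1$. Now $\psi(h\mu+u)=\sigma\mu+u=L\le N$, and Lemma \ref{le:count} gives
\begin{equation}\label{eq:crit}
w\ge h\mu+u+1\ge h\mu+2 .
\end{equation}
For $r=1$ this is the claim. Let $r\ge2$, so that $\delta=\Theta(1,h+1)$ and $2(h+1)\le\sigma+1$, and suppose that $w<\delta$. By \eqref{eq:theta}, Lemma \ref{le:curve} applies. It gives $b\ge1$ and $\Theta(b,a)<\Theta(1,h+1)$, hence $a\le h$. By \eqref{eq:ab},
\[
b\,h(r-1)=b(\sigma-2h)\le b(\sigma-2a)\le a(r-1)\le h(r-1).
\]
So $b=1$ and $w\le h\mu+1$, contrary to \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:IV}]
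Suppose that $w\le\lambda\mu+m-\beta$. The sequence $A$ has a non-zero term in $[s\mu,s\mu+w-1]$. The first such term has index $(s+\lambda)\mu+v$ with
\[
\beta\le u\le v\le m-1-\beta .
\]
It follows that $\sigma=s+\lambda$, that $c$ is not degenerate, that this index is its pivot, and that $2(\beta+1)\le m+1$.

Put $k=s-\lambda\ge1$, so that $\sigma=2\lambda+k$. The definition of $\beta$ gives
\begin{equation}\label{eq:beta}
\lambda(r-1)<(\beta+1)k .
\end{equation}
Therefore
\begin{align*}
w&\le\lambda(m+1)+\lambda(r-1)+m-\beta\\
&<(\lambda+1)(m+1)+(\beta+1)(k-1)=\Theta(\beta+1,\lambda+1).
\end{align*}
By \eqref{eq:theta}, Lemma \ref{le:curve} applies, and it gives $b\ge\beta+1$. Since $\Theta(b,a)\le w<\Theta(\beta+1,\lambda+1)$, we must have $a\le\lambda$. Then \eqref{eq:ab} yields
\[
(\beta+1)k\le b(\sigma-2a)\le\lambda(r-1),
\]
contrary to \eqref{eq:beta}.
\end{proof}

The two propositions and the BCH bound together give our main theorem.

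\begin{theorem}[bound D]\label{th:D}
Let $C$ have the pattern $(\ell,m,r,s)$. Put $d_{\rm III}=\delta$ if $g\le m$, and $d_{\rm III}=\min\{\delta,\delta_g\}$ if $g>m$. Put $d_{\rm IV}=\lambda\mu+m+1-\beta$ if $s>\lambda$ and $u\ge\beta$, and $d_{\rm IV}=0$ otherwise. Then
\[
d\ \ge\ D:=\max\{\ell+1,\ d_{\rm III},\ d_{\rm IV}\}.
\]
Moreover $D$ is at least as large as each estimate of Theorem \ref{th:C}, in the case where that estimate applies.
\end{theorem}

\begin{proof}
Only the last assertion remains. Let $g\le m$ and put $d_{\rm I}=\lambda m+\min\{u,m\}+s+1$. If $s<r\lambda$, then $d_{\rm I}\le\ell$. So let $s\ge r\lambda$. For a critical pattern with $r=1$ we have $\sigma=s+\lambda\ge2\lambda$, and hence
\[
\delta=\sigma+1+(m-1)\sigma/2+u\ge d_{\rm I}.
\]
For any other pattern, \eqref{eq:kL} gives $\delta\ge\sigma+1+(m-1)\Lambda$. This number exceeds $\lambda m+s+1$ by $0$, $m-1$ or $m$, according as $u=0$, $0<u<m$ or $u\ge m$. So again $\delta\ge d_{\rm I}$.

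Finally let $r=1$, $u=0$ and $s>\lambda$. Then $d_{\rm IV}=(\lambda+1)\mu$. If $\mu\nmid n$, then $g\le m$, and $\kappa\ge\lambda+1$ gives $d_{\rm III}=\delta\ge(\lambda+1)m+s$.
\end{proof}

\section{Computational costs and tightness}\label{sec:res}

The value $D$ is non-decreasing in $\ell$ and in $s$. Given $m$, $r$ and the starting point of the long run, it is therefore enough to use the largest admissible $\ell$ and $s$. (If $s$ is unbounded, all words are degenerate and $d_{\rm III}=\delta_g$ for large $s$.) For fixed $m$ and $r$, these data can be tabulated for all starting points in $O(n)$ steps. So the best value of $D$ with $\mu\le n$ costs $O(n^3)$ arithmetic operations.

The table lists some values of the formulas for $g\le m$. The column $\delta_R$ follows from the Roos bound only when $g=1$. A star marks the values that are optimal by Theorem \ref{th:opt} below.
\[
\begin{array}{c|cccc}
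(\ell,m,r,s)&\ell+1&\text{bound C}&\delta_R&\text{bound D}\\\hline
(7,2,1,5)&8&11&12&12^*\\
(8,3,1,9)&9&18&24&24^*\\
(13,10,2,8)&14&20&38&46^*\\
(13,9,3,3)&14&14&14&21\\
(50,10,2,6)&51&49&47&57
\end{array}
\]
The Roos bound also applies to other patterns, so we do not claim that bound D is larger on every code. The next example shows that the gain over $\delta_R$ cannot in general be recovered by a better choice of $I$ and $J$.

\begin{example}\label{ex:roos}
Let $p=\mu+1\ge11$ be prime, and take $r=s=3$, $m=\mu-3$, $\ell=\mu+1$. Then
\[
T=[0,4\mu]\setminus\{j\mu-i:1\le i,j\le3\}.
\]
Let $n>64\mu^2$ be prime, let $n\mid q-1$, and let $S_C=T$. Bound C gives $\mu+2$ for this pattern, and bound D gives $2\mu-3$. We claim that every pair $I,J$ allowed in Theorem \ref{th:Roos} has $|I|+|J|\le\mu+5$.

We first lift the pair to $\ZZ$. A translate of $I$ lies in $T$ and $n>8\mu$, so we may assume that $I$ is a progression of integers with $\min I=0$, and that $I+J\subseteq T$ holds in $\ZZ$. The progression $\bar J$ has fewer than $8\mu$ terms. Fix $j_0\in J$, and let $k_j$ be the position of $j\in J$ in $\bar J$, counted from $j_0$. The congruences $(j-j_0)k_{j'}\equiv(j'-j_0)k_j \pmod n$ are equalities, as $n>64\mu^2$. So $J$ arises from a progression of integers by omitting fewer than $|I|$ terms. We give step $1$ to a set with one element.

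The set $T\setminus\{4\mu\}$ avoids the class of $4\mu$ modulo $p$, since $3\mu-1$, $2\mu-2$ and $\mu-3$ lie in gaps. Suppose that $p$ does not divide the step of $I$; then $|I|\le p$. If $|J|=1$, or if $p$ divides the step of $J$, then $|J|\le4$ and we are done. Otherwise put $J'=J\setminus\{\max J\}$. The sum $I+J'$ misses a class modulo $p$, so by the Cauchy--Davenport theorem $J'$ meets at most $p-|I|$ classes. As fewer than $|I|$ terms are omitted, $J'$ spans fewer than $p$ terms of its progression. Hence $|J'|\le p-|I|$, and $|I|+|J|\le\mu+2$.

Suppose now that $p$ divides the step of $I$. Then $|I|\le4$, and there are three cases.
\begin{itemize}
\item If $\max I=3p$, then $J\subseteq[0,\mu-3]$.
\item If $\max I=2p$, then $J\subseteq T\cap[0,2\mu-2]$ omits at most two terms. So it lies in one block or has step at least $2$.
\item If $\max I=p$, then $J\subseteq[0,\mu-5]\cup[\mu,2\mu-5]\cup[2\mu,3\mu-4]$ omits at most one term. So it lies in one of these intervals or has step at least $3$.
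\end{itemize}
In each case $|J|\le\mu$, which proves the claim.
\end{example}

We turn to optimality. Fix $\ell,m,r,s$ and a divisor $g$ of $\mu$. Let $D^*$ be the least distance of a non-zero simple-root cyclic code, over any finite field, that has the pattern and satisfies $(n,\mu)=g$. Thus $D^*$ is the best bound depending only on these data, and $D\le D^*$.

\begin{theorem}\label{th:opt}
We have $D^*=D$ if $\ell=m$, or $s\le\lambda$, or $s\ge r\kappa$. In particular $D^*=D$ whenever $s\ge r(\Lambda+r-1)$, and whenever $r=1$. In general, $D^*\le D+r+1$ if $s\ge r\lambda$, and $D^*\le D+\mu-1$ if $s<r\lambda$.
\end{theorem}

To control $g$ in the constructions we use the following lemma, proved in the Appendix.

\begin{lemma}\label{le:roots}
Let $\nu\ge1$ be coprime to $\mu$ and let $k\ge0$. There are a prime power $q\equiv1\pmod\mu$ and $H\in\FF_q[z]$ of degree $k$ such that $1-z^\nu H(z)$ has $\nu+k$ distinct roots in $\FF_q$, all of multiplicative order coprime to $\mu$.
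\end{lemma}

We also need a standard fact. Let $G=\prod_{\xi\in X}(1-\xi z)$, with $X\subseteq\FF_q^*$ non-empty. Write $1/G=\sum c_\xi/(1-\xi z)$ and put $B_t=\sum c_\xi\xi^t$ for $t\in\ZZ$. Expanding $1/G$ at $0$ and at $\infty$ gives
\begin{equation}\label{eq:B}
\sum_{t\ge0}B_tz^t=\frac1G,\qquad B_t=0\quad\text{for }-\deg G<t<0 .
\end{equation}
Each sequence $t\mapsto B_{t_0\pm t}$ has the form \eqref{eq:A}, with the $\deg G$ locators $\xi^{\pm1}$.

\begin{proof}[Proof of Theorem \ref{th:opt}]
Call $w$ \emph{realizable} if, over some $\FF_q$ with $\mu\mid q-1$, a non-zero sequence $A_t=\sum c_\xi\xi^t$ vanishes on $T$ and has at most $w$ locators, all of order coprime to $\mu$. In that case let $n$ be $g$ times the least common multiple of these orders. Then $n\mid q-1$ and $(n,\mu)=g$, and the code with defining set $T$ modulo $n$ has a non-zero word of weight at most $w$. So $D^*\le w$. We use two constructions, both with $(\nu,\mu)=1$.
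\begin{itemize}
\item[(R1)] If $w\le\nu$ and $T$ meets at most $w-1$ classes modulo $\nu$, then $w$ is realizable. Indeed, take $w$ of the $\nu$-th roots of unity as locators and solve $w-1$ homogeneous linear equations.
\item[(R2)] By Lemma \ref{le:roots} and \eqref{eq:B}, there is a sequence $B$ with $\nu+k$ admissible locators such that, for $t>-(\nu+k)$, we have $B_t\ne0$ only if $t\in[j\nu,j(\nu+k)]$ for some $j\ge0$.
\end{itemize}

\emph{Case 1: $s\le\lambda$, or the pattern is critical with $r=1$ and $s\ge\kappa$.} Let $1\le h\le s$ with $2h\mu\le L$. Use (R2) with $\nu=h\mu+1$ and $k=L-2h\mu$, and put $A_t=B_{h\mu-1-t}$. On $[0,L-1]$ this sequence vanishes except at $h\mu-1$, which lies in a gap. So $L-h\mu+1$ is realizable. If $s\le\lambda$, the choice $h=s$ realizes $\ell+1$. In the critical case, the choice $h=\sigma/2=\kappa-1$ realizes $\delta$.

In Cases 2--4 we exclude the critical patterns with $r=1$, so that $\delta=\sigma+1+(m-1)\kappa$. We assume $s\ge r\kappa$ and show that $\delta$ is realizable.

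\emph{Case 2: $u=0$ or $u\ge m$.} Take $\nu=\kappa\mu+1$; then $\delta\le\nu$, because $\sigma\le\kappa(r+1)$. Write an element of $T$ as $i+j\mu$ with $0\le i<\mu$. Then $0\le j<\sigma$, and either $i<m$ or $j\ge s\ge r\kappa$. Multiplication by the unit $-\kappa$ modulo $\nu$ sends it to $j-\kappa i$, which lies in $[-\kappa(m-1),\sigma-1]$. This interval has $\delta-1$ elements, so (R1) applies. If $\ell=m$, then always $i<m$, and the assumption on $s$ is not needed.

\emph{Case 3: $0<u<m$ and $\sigma+2\le\kappa(r+1)$.} Take $\nu=\kappa\mu-1\ge\delta$. Write an element of $T$ as $i+j\mu$ with $-r\le i<m$. There are three possibilities: $i\ge0$ and $0\le j<\sigma$; or $0\le i\le m-2$ and $j=\sigma$; or $i<0$ and $s<j\le\sigma$. Multiplication by the unit $\kappa$ sends the element to $\kappa i+j$, which lies in $[0,\delta-2]$ in all three. So (R1) applies.

\emph{Case 4: $0<u<m$ and $\sigma+1=\kappa(r+1)$.} Here $\delta=\kappa\mu$. Use (R2) with $\nu=\kappa\mu-1$ and $k=1$, and put $A_t=B_{t-\nu}$. If $t\ge0$ and $A_t\ne0$, then $t\in[j\kappa\mu-j,\,j\kappa\mu-1]$ for some $j\ge1$. For $j\le r$ this interval lies in a gap, since $j\kappa\le s$. For $j>r$ we have $t\ge(r+1)\nu=\sigma\mu+m-1\ge L$. So $A$ vanishes on $T$.

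Next we show that $D^*\le\delta_g$ when $g>m$. Write $\delta_g-1=kg+v$ with $m\le v<g$. Take $n=gn'$ with $n'>k$ coprime to $\mu$, and take $q$ with $n\mid q-1$. Choose $\delta_g$ distinct $n$-th roots of unity whose $g$-th powers take at most $k+1$ values. With locators among these, some non-zero sequence $A$ vanishes on $s\mu+[0,\delta_g-2]$. For $0\le i<m$, the sequence $j\mapsto A_{s\mu+i+jg}$ has at most $k+1$ locators and has $k+1$ consecutive zeros, so it is zero. Hence $A$ vanishes on $T$.

Put $D_0=\max\{\ell+1,\delta\}$. We have $D\ge D_0$ if $g\le m$, and $D\ge\min\{D_0,\delta_g\}$ if $g>m$. Consequently, if $e\ge0$ and $D_0+e$ is realizable, then $D^*\le D+e$ for every $g$. Cases 1--4 now prove the first assertion.

If $s\ge r(\Lambda+r-1)$, then $r\kappa\le r(s+\Lambda+r)/(r+1)<s+1$, so $s\ge r\kappa$. If $r=1$, every $s$ satisfies $s\ge\Lambda$ or $s\le\lambda$. This proves the second assertion.

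For the last one we may assume $r\ge2$. Put $h=\max\{\kappa,\Lambda\}$. The pattern $(\Lambda\mu,m,r,h(r+1)-\Lambda)$ contains a translate of ours and falls under Case 2, so $h\mu+1$ is realizable. If $s\ge r\lambda$, then $h=\kappa$ by \eqref{eq:kL}, and $\sigma\ge(\kappa-1)(r+1)$ gives $h\mu+1\le\delta+r+1$. If $s<r\lambda$, then $h=\Lambda$ and $h\mu+1\le\ell+\mu$.
\end{proof}

Finally, the hypothesis $u\ge\beta$ of bound IV cannot be weakened in general.

\begin{proposition}
Let $r\ge2$ and $s>\lambda\ge1$, and suppose that $s-\lambda$ divides $\lambda(r-1)$. If $u=\beta-1$, then some cyclic code with the pattern $(\ell,m,r,s)$ has $d=\ell+1=\lambda\mu+\beta$.
\end{proposition}

\begin{proof}
Put $\gamma=(\lambda,\beta)$, $e=(\lambda\mu+\beta)/\gamma$ and $k=\gamma(r-1)/\beta$. The last number is an integer, because $\beta\mid\lambda(r-1)$. Let
\[
n=e(k+\gamma)=s\mu+\beta+r-1 ,
\]
and take $q$ with $n\mid q-1$. Choose a divisor $Q$ of $1-z^{k+\gamma}$ of degree $\gamma$ with $Q(0)=1$, and apply \eqref{eq:B} to $G=Q(z^e)$, which has degree $\ell+1$. For $0\le t<n$, we have $B_t\ne0$ only if $t=je$ with $0\le j\le k$. In that case $(t)_\mu=j\beta/\gamma\le r-1$. Hence $A_t=B_{s\mu-1-t}$ vanishes on $T$.
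\end{proof}

For $r\ge2$, $\ell>m$ and $\lambda<s<r\kappa$ we have not determined $D^*$ exactly.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{le:roots}]
Take a prime $p\equiv1\pmod{\nu\mu}$. Let $M$ be the largest divisor of $p-1$ all of whose prime factors divide $\mu$. Over $\FF_p((\eta))$ put $\varepsilon=\eta^M$ and
\[
G(z)=1-z^\nu\prod_{i=1}^k(1-\varepsilon^iz),\qquad U=1+\eta\,\FF_p[[\eta]] .
\]
Since $G\equiv1-z^\nu$ modulo $\eta$, Hensel's lemma gives a root of $G$ in $\zeta U$ for each $\nu$-th root of unity $\zeta\in\FF_p$. For $1\le i\le k$, the polynomial $G(\varepsilon^{-i}z)$, multiplied by a suitable power of $\varepsilon$, reduces to $\pm z^{\nu+i-1}(1-z)$. So $G$ also has a root in $\varepsilon^{-i}U$. These $\nu+k$ roots are distinct. As $M$ is coprime to $p\nu$, each of them has an $M$-th root in $\FF_p((\eta))$.

These $M$-th roots and $\eta$ generate a function field of one variable inside $\FF_p((\eta))$. Its field of constants is therefore $\FF_p$. Let $q=p^e$, where $e$ is a large prime not dividing $\mu$. By the Hasse--Weil bound, the corresponding smooth curve has an $\FF_q$-point at which $\eta$, the roots of $G$ and their differences have no zero or pole. Evaluating at this point, we obtain a polynomial $1-z^\nu H(z)$ with $\deg H=k$, whose $\nu+k$ distinct roots are $M$-th powers in $\FF_q^*$. Their orders divide $(q-1)/M$. This number is coprime to $\mu$, because $(p-1)/M$ is, and $(q-1)/(p-1)\equiv e\pmod\mu$.
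\end{proof}

\end{document}
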